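# HIGH-DIMENSIONAL ADDITIVE MODELING WITHOUT A WELL-CONDITIONED ACTIVE SET

Claude

*Autonomous unpublished manuscript*

Oracle results for sparse additive models rest on a compatibility condition. Meier, van de Geer and Bühlmann derived it from two assumptions: the active variables are well conditioned among themselves, and their canonical correlation with the nonactive variables is less than one. We show that the first assumption is not needed for estimation in polynomial time. If the design distribution is known or can be sampled, a bounded number of reweighted ridge steps attains the minimax rate $sn^{-2m/(2m+1)}$, under arbitrary dependence among the $s$ active variables and among the nonactive ones. If the design distribution is unknown but satisfies a tail condition, we obtain $n^{-2m/(2m+1)+\epsilon}$ times a power of $s\log p$. Under the same assumptions, least squares with a seminorm penalty can be as slow as $n^{-1/2}$. The results appear to be new also for linear models.

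**1. Introduction.** A sparse additive model with $s$ active components, each having $m$ derivatives, can be estimated by convex optimization at the rate $s(n^{-2m/(2m+1)}+\log p/n)$, even if the number $p$ of covariates far exceeds the sample size $n$. This was shown up to a logarithmic factor by Meier, van de Geer and Bühlmann [14], and sharpened in [13, 15, 19, 20]. All these results need a compatibility condition on the design, or something stronger. Without one, the known guarantees for computationally feasible methods are of order $n^{-1/2}$ [16, 20]. Faster rates have been obtained by averaging over all subsets of the covariates [18].

In [14], Section 5.1, the compatibility condition is explained by splitting it in two. The active set should be well conditioned, with smallest eigenvalue $\psi^2>0$, and the canonical correlation $\rho$ between active and nonactive variables should be less than one. The compatibility constant is then at least $\psi^2(1-\rho^2)$. The second requirement says that nonactive variables cannot imitate active ones, which is natural if the relevant variables are to be found. The first excludes concurvity, that is, approximate additive relations, among the active variables. It fails as soon as two relevant covariates measure nearly the same thing, and an oracle who knows the active set does not need it for prediction. One may therefore ask whether it is the price of fast computation.

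In this paper, we show that it is not. We construct polynomial-time estimators whose error bounds involve $\rho$ but no smallest eigenvalue. With information on the design distribution, the rate is minimax optimal (Theorem 1 and Corollary 1). From the labeled sample alone, we obtain the optimal power of $n$ up to an arbitrarily small loss, at a polynomial cost in $s\log p$ (Theorem 2 and Corollary 2). A change of estimator is necessary, since the sparsity-smoothness penalty and its relatives can fail even when $\rho=0$ (Theorem 3).

**2. Reweighted least squares for additive models.** We observe $n$ independent copies of $(X,Y)$, where $X=(X^{(1)},\dots,X^{(p)})$ has distribution $Q$ and $n,p\ge2$. We work modulo constants and write
$$\|f\|^2=\operatorname{Var}f(X),\qquad (f,\tilde f)=\operatorname{Cov}(f(X),\tilde f(X)).$$
The regression function is $f^0$, and $f^0_{\rm add}$ is its projection on the closure of the additive functions.

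For each covariate we fix a vector $\varphi_j$ of $K$ basis functions. For $\beta=(\beta_1,\dots,\beta_p)\in\mathbb R^{pK}$, put
$$f_\beta(x)=\beta^T\varphi(x)=\sum_{j=1}^p\beta_j^T\varphi_j(x^{(j)}),\qquad \Sigma=\operatorname{Cov}\varphi(X),\qquad g=\operatorname{Cov}(\varphi(X),Y).$$
We normalize so that the diagonal blocks satisfy $\operatorname{tr}\Sigma_{jj}\le1$. The Euclidean norm is $|\cdot|$, and $\|\beta\|_A^2=\beta^TA\beta$. The vector $\beta_S$ is obtained by setting the blocks outside $S$ to zero. The letter $C$ denotes absolute constants, unless a dependence is indicated.

Our main example has covariates in $[0,1]$. For an integer $m\ge1$, let
$$I^2(f)=\sum_{i=1}^{m-1}f^{(i)}(0)^2+\int_0^1f^{(m)}(x)^2\,dx .$$
This defines a Hilbert norm on the functions with $f(0)=0$, and Taylor's formula gives $\sup|f|\le2I(f)$. Consider the functions which vanish, together with their first $m-1$ derivatives, at $0,1/k,\dots,1$. The *spline basis with $k$ cells* is an orthonormal basis of their orthogonal complement, multiplied by $1/2$. It satisfies $k\le K\le2mk$, $|\varphi_j|\le1$ and $|\beta_j|=2I(\beta_j^T\varphi_j)$.

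MOMENT CONDITION. We have $\mathbb EY^2\le B^2$, and $\mathbb E[Y^2\{f_\beta(X)-\mathbb Ef_\beta(X)\}^2]\le B^2\|f_\beta\|^2$ for all $\beta$.

This holds if $\mathbb E[Y^2|X]\le B^2$. In a centered Gaussian linear model, it holds with $B^2=3\mathbb EY^2$.

2.1. *The canonical dependence condition.* The following assumption is taken from [14].

NO PERFECT CANONICAL DEPENDENCE CONDITION. There are a set $S$ with $|S|\le s$ and a constant $0\le\rho<1$ such that
$$|(f_{\beta_S},f_{\beta_{S^c}})|\le\rho\,\|f_{\beta_S}\|\,\|f_{\beta_{S^c}}\|\qquad\text{for all }\beta .$$

The set $S$ is unknown and may be any superset of the active set. The bounds $s\ge1$ and $\rho$ are treated as given. We use the condition only through the consequence
$$\max\{\|f_{\beta_S}\|^2,\|f_{\beta_{S^c}}\|^2\}\le\|f_\beta\|^2/(1-\rho^2),\tag{1}$$
which follows by completing the square ([14], Lemma 2). We write $\kappa=2/(1-\rho^2)$.

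The joint laws $Q_S$ and $Q_{S^c}$ of the two groups are unrestricted and may be singular. For example, $Q\ge c\,Q_S\otimes Q_{S^c}$ implies the condition with $\rho=1-c$. Clustering by pairwise correlations need not reveal $S$. Indeed, $s$ variables can satisfy an exact linear relation while their pairwise correlations, of order $1/s$, are far below their correlations with variables outside $S$.

2.2. *Computational algorithm.* Suppose for now that, for some $0<\tau\le1$, we know a symmetric matrix $A$ with
$$\Sigma+\tau I\preceq A\preceq\Sigma+2\tau I.\tag{2}$$
It is enough to know the bivariate marginals of $Q$. For bounded bases it is also enough to have a polynomial number $N$ of unlabeled observations. Their covariance matrix $\hat\Sigma$ has error $O_P(p/\sqrt N)$ in Frobenius norm, and $A=\hat\Sigma+3\tau I/2$ satisfies (2) once this error is at most $\tau/2$.

The tuning parameters are $\lambda\in(0,1]$ and a number $L\ge1$ of steps. Define
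$$\lambda_\ell=(2\kappa)^{\ell-L}\lambda,\qquad\Lambda=(3s/\lambda)^{1/L},\qquad q=\lceil3Ls\Lambda\rceil,\qquad r=\lceil8\log(npL)\rceil .$$
If $n<12rL$, put $\hat f=0$. Otherwise, group the observations in pairs. Each pair gives the unbiased estimate $G=\frac12(Y-Y')(\varphi(X)-\varphi(X'))$ of $g$. Divide the pairs into three parts of size $\lfloor n/6\rfloor$, and divide the first part into $2rL$ batches of size $\lfloor n/(12rL)\rfloor$.

*Step 1 (screening).* Start from $T_0=\varnothing$. Given $T_\ell$, let $\Omega_\ell$ be the diagonal matrix with weight $1$ on the blocks in $T_\ell$ and weight $\Lambda^\ell$ on the others. For $\ell=0,\dots,L-1$, take $2r$ unused batches, with means $\hat g^{(1)},\dots,\hat g^{(2r)}$ of $G$, and compute
$$\hat b^{(i)}=(A+\lambda_\ell\Omega_\ell)^{-1}\hat g^{(i)},\qquad \hat z_j=\Lambda^\ell\operatorname*{median}_{1\le i\le r}\ (\hat b^{(i)}_j)^T\hat b_j^{(r+i)} .$$
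Form $T_{\ell+1}$ by adding to $T_\ell$ the $q$ indices $j\notin T_\ell$ with the largest $\hat z_j$, or all of them if fewer remain. Put $T=T_L$.

*Step 2 (fitting).* With $\tilde g$ the mean of the second part, let $\tilde\beta=(A_{TT}+\lambda I)^{-1}\tilde g_T$, extended by zero outside $T$.

*Step 3 (rescaling).* With $\check g$ the mean of the third part, let $\hat\beta$ minimize $\|b\|_A^2-2b^T\check g$ over the vectors with blocks $b_j=c_j\tilde\beta_j$, $c_j\in\mathbb R$. Put $\hat f=f_{\hat\beta}$.

The algorithm uses only linear algebra and sorting. Its cost is polynomial in $n$, $p$ and $K$, with a degree that does not depend on $s$.

The idea is as follows. A lightly penalized ridge fit does not overlook variables whose effects nearly cancel, but it may spread part of the signal over many nonactive variables. By (1), deleting that part would increase the approximation error by only a constant factor. Hence, once the largest components have been released, the penalty on all others can be multiplied by the large factor $\Lambda$ at the cost of the constant $2\kappa$. After a few steps this penalty is effectively infinite.

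2.3. *Oracle results.* Define
$$d(\lambda)=1\vee\max_j\operatorname{tr}\{A_{jj}(A_{jj}+\lambda I)^{-1}\},\qquad\Gamma=L^2(2\kappa)^{2L}\Lambda .$$

THEOREM 1. *Assume the moment condition, the no perfect canonical dependence condition and (2). For any $\beta^*$ supported on $S$, let $\Delta=\|f_{\beta^*}-f^0_{\rm add}\|^2+2\tau|\beta^*|^2$. Then*
$$\mathbb E\|\hat f-f^0_{\rm add}\|^2\le C\kappa\left[\lambda|\beta^*|^2+\frac{B^2s\,d(\lambda)}n+\Gamma\Big\{\Delta+\frac{B^2s\sqrt{d(\lambda)}\,\log(np)}n\Big\}\right].$$

The first two terms form the usual risk bound for ridge regression on a known active set. When $\rho$ is fixed and $s/\lambda$ is polynomial in $n$, the factor $\Gamma$ can be made an arbitrarily small power of $n$. It multiplies $\sqrt{d(\lambda)}$ rather than $d(\lambda)$, and so it can disappear from the nonparametric rate.

COROLLARY 1. *Let $f^0_{\rm add}=\sum_{j\in S}f_j^0$ with $I(f_j^0)\le R$ and $s\le n$. Use the spline basis with $n^2$ cells, $\tau=n^{-3}$ and $\lambda=n^{-2m/(2m+1)}$, and assume the conditions of Theorem 1. Fix $0<\epsilon<1/(4m+2)$ and take $L=\lceil6/\epsilon\rceil$. If $\log p\le n^{1/(4m+2)-\epsilon}$ and $1-\rho^2\ge n^{-\epsilon/(6L)}$, then*
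$$\mathbb E\|\hat f-f^0_{\rm add}\|^2\le C(m,\epsilon)\,\frac{R^2+B^2}{1-\rho^2}\;s\,n^{-2m/(2m+1)} .$$

REMARK 1. This rate cannot be improved even for independent uniform covariates, Gaussian errors and known $S$; see [15]. For $s\le n^{m/(2m+1)}$, the usual bump functions for that lower bound have a uniformly bounded sum, so the lower bound also holds with fixed $B$. Corollary 1 assumes nothing about the marginal densities.

REMARK 2. In the linear model we have $K=1$. For fixed $\rho$ and $s\le n$, take $\lambda=\tau=1/n$ and $L=\lceil\sqrt{\log n}\,\rceil$. Theorem 1 then bounds the risk by
$$e^{O(\sqrt{\log n})}\,(|\beta^*|^2+B^2s\log p)/n,$$
whatever the eigenvalues of $\Sigma_{SS}$ and $\Sigma_{S^cS^c}$.

We now drop (2). For $p\gg n$, the sample covariance matrix is no substitute for $A$, because the nonactive variables typically span all of $\mathbb R^n$. We estimate instead only the parts of the ridge fit that Step 1 needs. This uses an upper bound on tails. Let $\|U\|_{\psi_1}=\inf\{u>0:\mathbb Ee^{|U|/u}\le2\}$.

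TAIL CONDITION. For some $H\ge1$ and every matrix $W$ with $pK$ rows,
$$\big\|\,|W^T(\varphi(X)-\mathbb E\varphi(X))|\,\big\|_{\psi_1}\le H\{(\operatorname{tr}W^T\Sigma W)^{1/2}+\|W\|_{\rm op}\}.$$

No eigenvalue is bounded from below here. By standard concentration inequalities, the condition holds in each of the following cases:

- linear bases and any log-concave design, with absolute $H$;
- bases with $|\varphi_j|\le1$ and covariates forming independent groups of size at most $h$, with $H=C\sqrt h$;
- spline bases with $m\ge2$ and a Gaussian copula whose correlation matrix has largest eigenvalue $h$, again with $H=C\sqrt h$.

THEOREM 2. *Assume the moment, tail and no perfect canonical dependence conditions, and let $K\le n^{2/5}$. Suppose some $\beta^*$ supported on $S$ has $|\beta^*|^2\le sB^2$ and $\|f_{\beta^*}-f^0_{\rm add}\|^2\le s^2B^2K/n$. For every $\epsilon>0$ there is an estimator, computed in polynomial time from the $n$ labeled observations and $(s,\rho,B,H)$, such that with probability at least $0.9$,*
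$$\|\hat f-f^0_{\rm add}\|^2\le C(\epsilon,\rho)\,B^2(Hs\log p)^{C}\,n^{\epsilon}\,\frac Kn .$$

The estimator is constructed in Appendix B. The bound is linear in $K$, and this gives the right power of $n$.

COROLLARY 2. *Let $f^0_{\rm add}=\sum_{j\in S}f_j^0$ with $I(f_j^0)\le R$, and let the marginal densities be uniformly bounded. Assume the moment, tail and no perfect canonical dependence conditions for the spline basis with $\lceil n^{1/(2m+1)}\rceil$ cells, with $m,R,B,H,\rho$ fixed. Then for every $\epsilon>0$, a polynomial-time estimator which does not know $Q$ satisfies, with probability at least $0.9$,*
$$\|\hat f-f^0_{\rm add}\|^2=O\big((s\log p)^C\,n^{-2m/(2m+1)+\epsilon}\big).$$

2.4. *Comparison with related results.* For $m=2$, the results of [14] give the rate $s(\log p/n)^{4/5}/\{\psi^2(1-\rho^2)\}$ in the empirical norm. Corollary 1 removes $\psi^2$ and the logarithm. In exchange, it uses (2), and its constant $B$ involves the size of $f^0$. The fast rates in [13, 15, 19, 20] are likewise lost under concurvity in the active set. Our condition is weaker than the pair of conditions in [14]. It is not implied by compatibility itself, which can hold with $\rho=1$. Wahl [21] also assumes bounded canonical correlations, but between all pairs of disjoint small sets. That forces good conditioning, and his method searches over subsets.

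For linear models, Bühlmann, Rütimann, van de Geer and Zhang [4] cluster the covariates by canonical correlation. They obtain compatibility when the correlations between clusters are of the order of one over the number of active clusters. Kelner, Koehler, Meka and Rohatgi treat covariances with low treewidth [10], with few outlying eigenvalues [11], or with good conditioning after a rescaling and a low-rank correction [12]. Buhai [2] allows arbitrary correlation among the nonactive variables, with a bound that depends on the smallest eigenvalue of the active ones. In [5] the design is arbitrary, but the active set is random. To our knowledge, no earlier polynomial-time method improves on $n^{-1/2}$ under a bound on $\rho$ in place of an eigenvalue condition.

Some difference between Theorems 1 and 2 is to be expected. Under a low-degree conjecture, about $s^2$ observations are needed in the Gaussian linear model with unknown covariance [3, 12], and the hard instances there have $\rho=0$.

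Several of our tools are familiar. Ridge-type screening is studied in [22], and reweighted least squares for sparse recovery in [6]. Step 3 is the garrote of [1] without its constraints. That an unbiased estimate of a squared norm costs $\sqrt d$ rather than $d$ is classical in testing, and is used for variable selection in [21]. The new steps are the recursion in Lemma 2 and its implementation without knowledge of $Q$ in Lemma 5.

**3. An example.** We show that the preceding rates cannot be obtained from a better analysis of the usual estimators. Let $\|\cdot\|_n$ and $(\cdot,\cdot)_n$ be the empirical norm and inner product, and consider
$$\min_{c,f_1,\dots,f_p}\ \Big\|Y-c-\sum_jf_j\Big\|_n^2+\sum_jJ(f_j).\tag{3}$$
Here $J$ is a seminorm on a linear space of functions. Both may depend on the observed values of the $j$th covariate, by the same measurable rule for all $j$. We assume that the minimum is attained for every subset of the covariates. This covers the sparsity-smoothness penalty of [14], Section 2.1, the sums of an empirical norm and a smoothness seminorm in [13, 20], and the group lasso.

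Let $X^{(1)},X^{(3)},\dots,X^{(p)}$ be independent and uniform on $[0,1]$, and put $\pi=1/(50\sqrt n)$. Let $X^{(2)}=X^{(1)}$ with probability $1-\pi$, and let it be an independent uniform variable otherwise. Finally, let
$$Y=X^{(1)}-X^{(2)}+\varepsilon,$$
with independent standard normal $\varepsilon$. All our conditions hold, with $S=\{1,2\}$, $\rho=0$ and absolute constants $R,B,H$.

THEOREM 3. *Fix $N$ penalties as above, for example a grid of tuning parameters, and let $p>100Nn$. With probability at least $0.9$, each of the $N$ problems (3) has a minimizer with $\hat f_1=\hat f_2=0$. Every such minimizer satisfies $\|\hat f-f^0\|^2\ge1/(300\sqrt n)$.*

When the minimizers are unique, no data-driven choice from the grid can therefore beat $n^{-1/2}$. For $m=2$ and polynomial $p$, Corollaries 1 and 2 give $n^{-4/5}$ and $n^{-4/5+\epsilon}$. Nearly collinear pairs were used to prove slow rates for fixed linear designs in [23]. Our proof uses the sampling lemma of [7].

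**4. Conclusions.** Concurvity within the active set can slow penalized least squares to $n^{-1/2}$, but it does not prevent fast rates in polynomial time. Under the moment and design information assumptions above, it suffices that the nonactive variables cannot imitate the active ones. For a known design distribution, we obtain the minimax rate. For an unknown one, the exponent $C$ in Theorem 2 is large, and we do not know its best value. It is also open whether the factor $n^\epsilon$ there, or the subpolynomial factor in Remark 2, can be removed.

## APPENDIX A: PROOFS

**Proof of Theorem 1.** We begin with two deterministic lemmas. They allow $\tau=0$, any sets $T_0\subset\dots\subset T_L$, and any $\Lambda$ with $\lambda\Lambda^L\ge3s$. Let $\gamma$ solve $A\gamma=g$. A solution exists because $g$ lies in the range of $\Sigma$, and it satisfies $\|\gamma\|_A^2\le\operatorname{Var}Y\le B^2$.

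LEMMA 1. *We have $\|\gamma-\beta^*\|_A^2\le\Delta$. For every $b$,*
$$\|b_S\|_A^2\le\kappa\|b\|_A^2,\qquad\|\gamma-b_S\|_A^2\le2\kappa(\|\gamma-b\|_A^2+\Delta).$$

PROOF. For $u=\gamma-\beta^*$, the Cauchy–Schwarz inequality gives
$$\|u\|_A^2=(f_u,f^0_{\rm add}-f_{\beta^*})-u^T(A-\Sigma)\beta^*\le\|u\|_A\sqrt\Delta .$$
By (1) and (2),
$$\|b_S\|_A^2\le\|f_b\|^2/(1-\rho^2)+2\tau|b|^2\le\kappa\|b\|_A^2,$$
and the same holds for $S^c$. The last claim follows from $\gamma-b_S=(\gamma-b)_S+u_{S^c}$. $\square$

Define
$$\Psi_\ell(b)=\lambda_\ell^{-1}\|\gamma-b\|_A^2+\|b\|^2_{\Omega_\ell},\qquad V_\ell=\min\{\Psi_\ell(b):b=b_S\}.$$

LEMMA 2. *The following statements hold.*

(i) *$V_0\le|\beta^*|^2+\Delta/\lambda_0$.*

(ii) *If a vector $b$ has $\Lambda^\ell|b_j|^2\le z$ for all $j\in S\setminus T_{\ell+1}$, where $z\ge0$, then*
$$V_{\ell+1}\le\Psi_\ell(b)+\Delta/\lambda_\ell+s\Lambda z .$$

(iii) *Some $\bar\beta$ supported on $S\cap T_L$ has $\|\gamma-\bar\beta\|_A^2+\lambda|\bar\beta|^2\le2\lambda V_L$.*

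PROOF. For (i), evaluate $\Psi_0$ at $\beta^*$. For (ii), evaluate $\Psi_{\ell+1}$ at $b_S$. Since $\lambda_{\ell+1}=2\kappa\lambda_\ell$, Lemma 1 bounds the first term by $(\|\gamma-b\|_A^2+\Delta)/\lambda_\ell$. The second term is at most $\|b\|_{\Omega_\ell}^2+s\Lambda z$.

For (iii), let $b$ attain $V_L$ and put $\bar\beta=b_{T_L}$. As $A_{SS}\preceq3sI\preceq\lambda\Lambda^LI$,
$$\|\gamma-\bar\beta\|_A^2\le2\|\gamma-b\|_A^2+2\lambda\Lambda^L|b-\bar\beta|^2 .$$
Adding $\lambda|\bar\beta|^2$ gives the claim. $\square$

We turn to the scores. The moment condition gives $\mathbb E(b^TG)^2\le4B^2\|f_b\|^2$. A batch mean therefore has covariance at most $vA$, where
$$v=96B^2rL/n\le CB^2L^2\log(np)/n .$$
Let $b^\ell=(A+\lambda_\ell\Omega_\ell)^{-1}g$ be the unrestricted minimizer of $\Psi_\ell$. In step $\ell$, write $z_j=\Lambda^\ell|b^\ell_j|^2$, and put $\xi=6v\sqrt{d(\lambda_0)}$.

LEMMA 3. *With probability at least $1-1/n$, for all $\ell<L$ and $j\notin T_\ell$,*
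$$|\hat z_j-z_j|\le z_j/2+\xi/\lambda_\ell .$$

PROOF. Condition on $T_\ell$. Put $M=A+\lambda_\ell\Omega_\ell$, $t=\lambda_\ell\Lambda^\ell$ and $F=t(M^{-1})_{jj}$. The vectors $U_i=\sqrt t\,\hat b_j^{(i)}$ are independent, and their mean $u$ has $|u|^2=\lambda_\ell z_j$. The matrix $M-A$ dominates $t$ times the projection on block $j$, and $(M^{-1})_{jj}\succeq(M_{jj})^{-1}$. Hence
$$v^{-1}\operatorname{Cov}U_i\preceq t(M^{-1}AM^{-1})_{jj}\preceq F-F^2\preceq I-F\preceq A_{jj}(A_{jj}+tI)^{-1}.$$
The last matrix has norm at most one and trace at most $d(\lambda_0)$. Thus $U_i^TU_{r+i}$ has mean $|u|^2$ and variance at most $2v|u|^2+v^2d(\lambda_0)$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$2\sqrt{2v}\,|u|+2v\sqrt{d(\lambda_0)}\le|u|^2/2+\xi .$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-r/8}\le1/(npL)$. Divide by $\lambda_\ell$ and take a union bound. $\square$

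PROOF OF THEOREM 1. If $n<12rL$, the loss is at most $B^2\le CB^2L^2\log(np)/n$, and we are done. Otherwise, first work on the event of Lemma 3.

We have $\sum_{j\notin T_\ell}z_j\le\Psi_\ell(b^\ell)\le V_\ell$. If $j\notin T_{\ell+1}$, then $\hat z_j$ is at most the average of the $q$ selected scores. This gives $z_j\le3V_\ell/q+4\xi/\lambda_\ell$. By Lemma 2(ii),
$$V_{\ell+1}\le(1+1/L)V_\ell+(\Delta+4s\Lambda\xi)/\lambda_\ell .$$
Since $\sum_\ell\lambda_\ell^{-1}\le4/(3\lambda_0)$, iteration yields
$$\lambda V_L\le e\{\lambda|\beta^*|^2+(2\kappa)^L(3\Delta+6s\Lambda\xi)\}.\tag{4}$$

Now condition on the first part of the data. Both $\tilde g$ and $\check g$ have covariance at most $v'A$, where $v'=48B^2/n$. The mean $\beta^\lambda$ of $\tilde\beta$ minimizes $\|\gamma-b\|_A^2+\lambda|b|^2$ over vectors supported on $T$. Lemmas 1 and 2(iii) give
$$\|\gamma-\beta^\lambda_S\|_A^2\le2\kappa(2\lambda V_L+\Delta).\tag{5}$$

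For the variance, let $M=A_{TT}+\lambda I$ and $S'=S\cap T$. Lemma 1 implies $\|b_S\|_M^2\le\kappa\|b\|_M^2$. Minimizing over the blocks in $T\setminus S$ shows that $(M^{-1})_{S'S'}\preceq\kappa(M_{S'S'})^{-1}$. As $\operatorname{Cov}\tilde\beta\preceq v'M^{-1}$,
$$\mathbb E\|\tilde\beta_S-\beta_S^\lambda\|_A^2\le\kappa v'\operatorname{tr}\{I-\lambda(M_{S'S'})^{-1}\}\le\kappa v's\,d(\lambda).\tag{6}$$
The last step uses again that a diagonal block of the inverse dominates the inverse of that block.

Finally, $\hat\beta$ is the $A$-orthogonal projection of $A^{-1}\check g$ on a space that is independent of $\check g$. This space contains $\tilde\beta_S$ and has dimension at most $|T|\le4L^2s\Lambda$. Therefore
$$\mathbb E\|\hat\beta-\gamma\|_A^2\le\mathbb E\|\tilde\beta_S-\gamma\|_A^2+v'|T|.\tag{7}$$
Outside the event of Lemma 3, comparison with the zero vector gives instead the bound $B^2+v'|T|$.

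Combine (4)–(7) with $d(\lambda_0)\le(2\kappa)^Ld(\lambda)$ and $\|\hat f-f^0_{\rm add}\|\le\|\hat\beta-\gamma\|_A+2\sqrt\Delta$. $\square$

PROOF OF COROLLARIES 1 AND 2. Suppose $f$ and its first $m-1$ derivatives vanish at the endpoints of an interval $\mathcal J$. By Taylor's formula,
$$\sup_{\mathcal J}f^2\le|\mathcal J|^{2m-1}\int_{\mathcal J}(f^{(m)})^2.\tag{8}$$
Subtract constants so that $f_j^0(0)=0$, and let $\beta_j^*$ represent the $I$-orthogonal projection of $f_j^0$ on the splines. Then $|\beta^*|^2\le4sR^2$, and (8) applies to the projection error on each cell.

In Corollary 1, this error is at most $R/n$ per component, so $\Delta\le9sR^2/n$. To bound $d(\lambda)$, fix an integer $l\ge1$. Take as nodes the points $i/l$ and the quantiles of $X^{(j)}$ of orders $1/l,\dots,(l-1)/l$. Each open interval between nodes has length and probability at most $1/l$. If $f$ and its first $m-1$ derivatives vanish at all nodes, (8) gives $\|f\|^2\le l^{-2m}I^2(f)$. These are at most $2ml$ linear constraints, so eigenvalue number $2ml+1$ of $\Sigma_{jj}$ is at most $l^{-2m}$. Thus
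$$d(\lambda)\le C(m)\lambda^{-1/(2m)}+2K\tau/\lambda\le C(m)n^{1/(2m+1)} .$$
Moreover, $\Lambda\le3n^{\epsilon/3}$ and $(2\kappa)^{2L}\le4^{2L}n^{\epsilon/3}$. Hence $\Gamma\log(np)\le C(m,\epsilon)n^{1/(4m+2)}$, and Theorem 1 gives Corollary 1.

In Corollary 2, let $q_0$ bound the marginal densities, so that each of the $k$ cells has probability at most $q_0/k$. By (8),
$$\|f_{\beta^*}-f^0_{\rm add}\|^2\le q_0s^2R^2k^{-2m}\le q_0s^2R^2K/n .$$
Enlarge $B$ so that $B^2\ge(4\vee q_0)R^2$. Since $K\le n^{2/5}$ for large $n$, Theorem 2 applies. $\square$

PROOF OF THEOREM 3. Fix one penalty. In $\mathbb R^n$, define the closed convex sets
$$\mathcal K_0=\Big\{u:\sum_iu_i=0\Big\},\qquad\mathcal K_j=\{u:2(u,f_j)_n\le J(f_j)\text{ for all }f_j\}.$$
Consider (3) restricted to a set $U$ of covariates. A fit is optimal if and only if its residual $u$ lies in $\mathcal K_0\cap\bigcap_{j\in U}\mathcal K_j$ and $2(u,\hat f_j)_n=J(\hat f_j)$ for all $j\in U$. These conditions imply that the residual, which we call $u_U$, is the projection of the response vector on this intersection. Take $U=\{3,\dots,p\}$. If $u_U\in\mathcal K_1\cap\mathcal K_2$, the restricted minimizer solves (3) with $\hat f_1=\hat f_2=0$.

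Add an independent uniform covariate with index $p+1$, and put $U'=U\cup\{p+1\}$. The points of $\mathcal K_0$ that are strictly closer to the response than $u_{U'}$ form a convex set. It has empty intersection with $\bigcap_{j\in U'}\mathcal K_j$, while all $\mathcal K_j$ contain zero. By Helly's theorem, at most $n$ of the $\mathcal K_j$ suffice to make the intersection empty. Deleting any other index leaves the projection unchanged. By exchangeability,
$$\mathbb P(u_U\notin\mathcal K_{p+1})\le n/(p-1).$$
The probability that this happens for some of the $N$ penalties is at most $0.01$.

For $j\in\{1,2,p+1\}$, the pair $(Y,X^{(j)})$ is independent of the covariates in $U$. Its law has the form $(1-\pi)\mathbb P_0+\pi\mathbb P_j$. Under $\mathbb P_0$, the coordinates are independent, standard normal and uniform. Under $\mathbb P_j$, the covariate is uniform and the response is conditionally a mixture of laws $N(a,1)$ with $|a|\le1$. The $\chi^2$-divergence of the law of the pair from $\mathbb P_0$ is therefore at most $(e-1)\pi^2$. For $n$ observations, the total variation distance from $\mathbb P_0^n$ is at most $\frac12(e^{2n\pi^2}-1)^{1/2}<0.015$.

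Replacing the index $p+1$ by $1$ or $2$ thus changes the probability by at most $0.03$. The total failure probability is at most $2(0.01+0.03)<0.1$. When $\hat f_1=\hat f_2=0$, independence gives $\|\hat f-f^0\|^2\ge\|f^0\|^2=\pi/6$. $\square$

## APPENDIX B: THE UNKNOWN DESIGN

In this appendix, we prove Theorem 2. Lemma 2(ii) does not require the exact ridge solution. It suffices to locate, within $S$, the large blocks of some vector with small $\Psi_\ell$, and this vector need not be computable. We approximate the columns of $(\Sigma+\lambda_\ell\Omega_\ell)^{-1}$ by group lasso regressions, add the results to the dictionary, and repeat on fresh data. At some round, the columns indexed by $S$ almost stop improving. They then behave like the columns of an exact inverse on a common subspace, which is enough.

**B.1. Sampling bounds.** Rescale so that $B=1$. Replace the observations $(\varphi(X),Y)$ by differences of pairs divided by $\sqrt2$. The new variables, again written $(\varphi,Y)$, are centered and have the same $\Sigma$ and $g$. The moment and tail conditions persist up to a factor $2$ in their constants.

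We use Lemmas 1 and 2 with $A=\Sigma$, $\tau=0$ and $\Lambda=(3sn)^{1/L}$, and define $\Gamma$ with this $\Lambda$. The letter $P$ stands for any quantity bounded by an absolute power of $Hs\Gamma\log(np)$. Let $P_0$ be a sufficiently high such power. None of the bounds $P$ will depend on $P_0$, so an error $P/P_0$ can be made smaller than any prescribed $1/P$.

If $P_0>n^{1/5}$, output zero. The loss is then at most $1\le P_0^5K/n$. Otherwise put $\lambda_*=P_0K/n$. Then $1/n\le\lambda_*\le1$ and $\Delta\le s\lambda_*/\Gamma$.

The procedure uses $P$ independent batches of equal size $n_0$, and outputs zero if it runs out of them. Since $K^2\le n/P_0$,
$$K(\lambda_*^{-1}+K)/n_0\le P/P_0.\tag{9}$$
Each statement about a batch is conditional on the earlier batches, and $\hat\Sigma$ denotes its second moment matrix.

If $\|U\|_{\psi_1}\le u$ and $\|V\|_{\psi_1}\le n$, splitting according to $|U|\le4u\log n$ and using Hölder's inequality gives
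$$\mathbb EU^2V^2\le Cu^2\log^2n\,(\mathbb EV^2+1).$$
Together with the moment and tail conditions, this has two consequences.

(a) If $w$ is fixed, with $\|w\|_\Sigma\le1$ and $|w|^2\le P/\lambda_*$, then $\operatorname{Var}\|w\|^2_{\hat\Sigma}\le P/(\lambda_*n_0)\le P/P_0$.

(b) If $\operatorname{tr}W^T\Sigma W\le PK$, $\|W\|_{\rm op}^2\le P/\lambda_*$ and $|b|+\|b\|_\Sigma\le P$, then $Z=W^T\varphi\,(Y-b^T\varphi)$ satisfies $\mathbb E|Z|^2\le PK$.

The multivariate median-of-means estimator [9] estimates $\mathbb EZ$ with squared error at most $C\,\mathbb E|Z|^2\log(1/\delta)/n_0$, with probability $1-\delta$, provided $\delta\le1/2$ and $n_0\ge C\log(1/\delta)$. In case (b), we can therefore estimate $W^T(g-\Sigma b)$ with squared error $P\lambda_*/P_0$ and failure probability $(np)^{-2}$.

We also need one uniform bound. A *dictionary* is a family of at most $Pp$ matrices $D_k$, called atoms, each with $pK$ rows and
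$$\|D_k\|^2_{\rm op}+\operatorname{tr}D_k^T\Sigma D_k\le P(\lambda_*^{-1}+K).$$
For coefficient vectors $c=(c_k)$, write $w(c)=\sum_kD_kc_k$ and $|c|_1=\sum_k|c_k|$.

LEMMA 4. *For a fixed dictionary there is $\nu$ with $K\nu^2\le P/P_0$ such that, with probability at least $1-n^{-2}$,*
$$\|w(c)\|_\Sigma\le\|w(c)\|_{\hat\Sigma}+\nu|c|_1\qquad\text{for all }c.$$
*The inequality persists when the same positive semidefinite matrix is added to $\Sigma$ and $\hat\Sigma$.*

PROOF. We use Theorem 1 of [17] for the squared loss. Let $\mathcal F$ be a class of functions bounded by $u$, whose Rademacher average is at most $\mathcal R$ on every sample of size $n_0$. That theorem implies that, with probability $1-\delta$, all $f\in\mathcal F$ satisfy
$$(\mathbb Ef^2)^{1/2}\le\|f\|_{n_0}+C\{\mathcal R\log^{3/2}n_0+u\sqrt{\log(1/\delta)/n_0}\}.$$

By the tail condition, there is $u$ with $u^2\le P(\lambda_*^{-1}+K)$ such that the event $\mathcal G=\{\max_k|D_k^T\varphi|\le u\}$ has probability at least $1-n^{-4}$. Apply the inequality to the functions $1_{\mathcal G}\,w(c)^T\varphi$ with $|c|_1\le1$. Bounded differences and a union bound over the atoms give $\mathcal R\le Pu/\sqrt{n_0}$. By Hölder's inequality, the part on $\mathcal G^c$ has $L_2$ norm at most $Cu/n$. Now use (9) and homogeneity. The last assertion is the triangle inequality in $\mathbb R^2$. $\square$

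**B.2. One screening step.**

LEMMA 5. *Let $\lambda\in[\lambda_*,1]$, $\mu=14s\lambda$ and $\ell<L$. Suppose that $V_\ell\le3s$, and that we are given $b^0$ supported on $T_\ell$ with*
$$\|\gamma-b^0\|_\Sigma^2+\lambda|b^0|^2\le\mu .$$
*From $P$ batches one can compute, in polynomial time, a set $T_{\ell+1}\supset T_\ell$ such that, with probability at least $1-P/P_0$,*
$$|T_{\ell+1}\setminus T_\ell|\le P,\qquad V_{\ell+1}\le V_\ell+\Delta/\lambda_\ell+s/L .$$

PROOF. Put
$$M=\Sigma+\lambda_\ell\Omega_\ell,\qquad t=\lambda_\ell\Lambda^\ell,\qquad h=(g-Mb^0)/\sqrt\mu .$$
Then
$$\lambda_\ell\Psi_\ell(b^0+\sqrt\mu\,w)=\lambda_\ell\Psi_\ell(b^0)-\mu(2h^Tw-\|w\|_M^2).\tag{10}$$
Since $\Psi_\ell\ge0$ and $\lambda_\ell\Psi_\ell(b^0)\le\mu$, we have $\|h\|_{M^{-1}}\le1$. For $j\notin T_\ell$ and a unit vector $a\in\mathbb R^K$, define
$$\Phi_{j,a}(w)=2\sqrt t\,a^Tw_j-\|w\|_M^2\ \le\ 2\|w\|_M-\|w\|_M^2\ \le\ 1 .$$
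Define $\hat\Phi_{j,a}$ in the same way from $\hat M=\hat\Sigma+\lambda_\ell\Omega_\ell$. It obeys the corresponding bounds. Let
$$\theta^2=\frac{\lambda_0}{200L\Lambda\mu},\qquad N_1=\lceil\theta^{-2}\rceil\lceil s\theta^{-2}\rceil,\qquad N_0=(s+1)(N_1+1),\qquad\omega=\frac{\theta^3}{\sqrt{N_0}} .$$
Then $\theta\le1$, and each of $1/\theta$, $N_0$ and $1/\omega$ is at most $P$.

*The procedure.* Let $\iota_j$ be the embedding of block $j$ in $\mathbb R^{pK}$. The initial atoms are $b^0/\sqrt\mu$ and $\iota_j/\sqrt{\lambda_\ell}$, $j\le p$. For $i=1,\dots,N_1$, do the following.

1. Take a fresh batch. For each $j\notin T_\ell$, maximize to within $\theta^2$ the concave function
$$2\sqrt t\operatorname{tr}(\iota_j^TW)-\operatorname{tr}(W^T\hat MW)-\omega\sum_k\|C_k\|_F,\qquad W=\sum_kD_kC_k,$$
over matrices $C_k$ with $K$ columns. Call the result $W_j^i$.

2. Start from $w=0$. On a fresh batch, estimate all vectors $u_j=(W_j^i)^T(h-Mw)$ by the median-of-means method. If some estimate has $|\hat u_j|>\theta$, add $(\theta/12)W_j^i\hat u_j/|\hat u_j|$ to $w$ and repeat. Otherwise, put $w^i=w$.

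3. Add all $W_j^i$ and $w^i$ to the dictionary. Mark every $j\notin T_\ell$ with $\sqrt t\,|w_j^i|\ge\theta$.

The set $T_{\ell+1}$ consists of $T_\ell$ and the marked indices.

*Analysis of item 1.* Write $W=W_j^i$, and fix a unit vector $a$ and coefficients $c$. Compare $C_k$ with $C_k(I-aa^T)+c_ka^T$. The latter has Frobenius norm at most
$$\|C_k\|_F-\frac{|C_ka|^2}{2\|C_k\|_F}+|c_k|,$$
with the convention $0/0=0$. Near-optimality gives
$$\hat\Phi_{j,a}(w(c))-\omega|c|_1+\frac\omega2\sum_k\frac{|C_ka|^2}{\|C_k\|_F}\le\hat\Phi_{j,a}(Wa)+\theta^2.\tag{11}$$
Taking $c=0$ shows that $\|Wa\|_{\hat M}\le5/2$ and that the sum in (11) is at most $4/\omega$. Comparison with the zero matrices shows $\sum_k\|C_k\|_F\le2K/\omega$. By the Cauchy–Schwarz inequality, $\sum_k|C_ka|\le3\sqrt K/\omega$. Lemma 4 now gives $\|Wa\|_M\le\|Wa\|_{\hat M}+\theta^2/6$, simultaneously for all $j$ and $a$. Consequently,
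$$\|W_j^ia\|_M\le3,\qquad\Phi_{j,a}(W_j^ia)\ge\hat\Phi_{j,a}(w(c))-\omega|c|_1-2\theta^2.\tag{12}$$

*Analysis of items 2 and 3.* As long as $\|w\|_M\le2$, fact (b) applies to $W_j^i$ and $b=b^0+\sqrt\mu\,w$. Hence $|\hat u_j-u_j|\le\theta/4$ for all $j$, except with probability $n^{-2}$. Each update then increases $2h^Tw-\|w\|_M^2$ by at least
$$2\cdot\frac\theta{12}\cdot\frac{3\theta}4-9\Big(\frac\theta{12}\Big)^2=\frac{\theta^2}{16}.$$
This function starts at zero and is at most $2\|w\|_M-\|w\|_M^2\le1$. So there are at most $16/\theta^2$ updates, $\|w\|_M\le2$ throughout, and
$$\|w^i\|_M\le2,\qquad|(W_j^i)^T(h-Mw^i)|\le2\theta\quad\text{for all }j\notin T_\ell.\tag{13}$$
By (12) and (13), the enlarged family is again a dictionary. At most $4/\theta^2$ indices are marked in each round.

*A common subspace.* Call an atom relevant if it is $b^0/\sqrt\mu$, some $w^i$, or one of $\iota_j/\sqrt{\lambda_\ell}$ and $W_j^i$ with $j\in S$. There are at most $N_0$ relevant atoms. Let $\mathcal E_i$ be the space of coefficients on those available after round $i$. These spaces are nested, and we give them the inner product
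$$[c,c']=w(c)^TMw(c')+\theta^2c^Tc',$$
with norm $[c]$.

Let $x^i\in\mathcal E_i$ represent the functional $c\mapsto h^Tw(c)$. For $j\in S\setminus T_\ell$, let $y^i_{j,a}\in\mathcal E_i$ represent $c\mapsto\sqrt t\,a^Tw(c)_j$. All these vectors have norm at most one. As $i$ increases, each sequence has orthogonal increments.

Among $\lceil\theta^{-2}\rceil$ consecutive windows of $\lceil s\theta^{-2}\rceil$ rounds, there is one over which $[x^i]^2$ increases by at most $\theta^2$. Suppose it begins after round $i_0$. Let $a_j$ be a unit vector in the direction of $w(x^{i_0})_j$, chosen by a fixed rule if that block is zero. The window contains a round $i$ with
$$\sum_{j\in S\setminus T_\ell}\big([y^i_{j,a_j}]^2-[y^{i-1}_{j,a_j}]^2\big)\le\theta^2,\qquad[x^i-x^{i_0}]\le\theta.\tag{14}$$

Fix $j\in S\setminus T_\ell$ and drop the subscripts $j,a_j$. We apply (12) with $c=y^{i-1}$. This vector has $|c|_1\le\sqrt{N_0}/\theta$, $\|w(c)\|_M\le1$ and $\Phi(w(c))\ge[y^{i-1}]^2$. By fact (a) and Chebyshev's inequality, $\hat\Phi(w(c))\ge\Phi(w(c))-\theta^2$. Although $i_0$ and $i$ are random, this use of (a) is valid. For each fixed triple $(i_0,i,j)$ with $i_0<i$, the vector $c$ is determined before round $i$, and we take a union bound over at most $sN_1^2$ triples. Thus
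$$\Phi(W_j^ia_j)\ge[y^{i-1}]^2-4\theta^2 .$$

Let $\bar y\in\mathcal E_i$ have coefficient $a_j$ on the atom $W_j^i$ and zero elsewhere. By (14),
$$[\bar y-y^i]^2=[y^i]^2-\Phi(W_j^ia_j)+\theta^2\le6\theta^2 .$$
Let $\bar x\in\mathcal E_i$ have coefficient one on the atom $w^i$ and zero elsewhere, so that $[x^i-\bar x]\le4$. Then
$$\sqrt t\,|w(x^{i_0})_j|=[y^i,x^{i_0}]=[y^i,\bar x]+[\bar y,x^i-\bar x]+[y^i-\bar y,x^i-\bar x]+[y^i,x^{i_0}-x^i].$$
If $j$ is not marked, the first term is at most $\theta$. The second equals $a_j^T(W_j^i)^T(h-Mw^i)$ and is at most $2\theta$ by (13). The third is at most $4\sqrt6\,\theta$, and the fourth is at most $\theta$. Their sum is below $14\theta$. Hence $b=b^0+\sqrt\mu\,w(x^{i_0})$ satisfies
$$\Lambda^\ell|b_j|^2\le196\,\theta^2\mu/\lambda_\ell\qquad\text{for }j\in S\setminus T_{\ell+1}.\tag{15}$$

It remains to bound $\Psi_\ell(b)$. By (10), $x^{i_0}$ minimizes
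$$\lambda_\ell\Psi_\ell(b^0+\sqrt\mu\,w(c))+\mu\theta^2|c|^2$$
over $\mathcal E_{i_0}$. If $b'$ attains $V_\ell$, then $(b'-b^0)/\sqrt\mu$ is a combination of the relevant initial atoms, with coefficients satisfying $\mu|c|^2=\mu+\lambda_\ell|b'|^2\le2\mu$. Therefore
$$\Psi_\ell(b)\le V_\ell+2\theta^2\mu/\lambda_\ell .$$
Lemma 2(ii), (15) and the choice of $\theta$ give the stated bound on $V_{\ell+1}$. We have used $P$ events, each failing with probability at most $P/P_0$. $\square$

**B.3. Proof of Theorem 2.** We make one pass for each value $\lambda=1,\frac12,\frac14,\dots$ above $\lambda_*$, and a final pass with $\lambda=\lambda_*$. Each pass ends with a set $T$ of size at most $P$ and a vector $b^0$ supported on $T$ such that
$$\|\gamma-b^0\|_\Sigma^2+\lambda|b^0|^2\le7s\lambda.\tag{16}$$
The first pass starts from $T_0=\varnothing$ and $b^0=0$. Every later pass starts from the previous $T$ and $b^0$. In both cases the assumption on $b^0$ in Lemma 5 holds.

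Within a pass, apply Lemma 5 for $\ell=0,\dots,L-1$. Since $\Delta/\lambda_0\le s(2\kappa)^L/\Gamma\le s/4$, Lemma 2(i) and induction give
$$V_\ell\le s+\tfrac73\Delta/\lambda_0+\ell s/L\le3s .$$
Put $T=T_L$ and $M=\Sigma_{TT}+\lambda I$. By Lemma 2(iii), the left-hand side of (16) is at most $6s\lambda$ at its minimizer $b^\lambda=M^{-1}g_T$.

The new $b^0$ is the ordinary ridge estimator on $T$, with parameter $\lambda$, computed from a fresh batch. It satisfies $b^0-b^\lambda=\hat M^{-1}\zeta$, where $\hat M=\hat\Sigma_{TT}+\lambda I$ and $\zeta$ is the centered sample mean of $\varphi_T(Y-\varphi^Tb^\lambda)$. Lemma 4, with atoms $\iota_j/\sqrt\lambda$ for $j\in T$, gives $M\preceq4\hat M$. Hence
$$\|b^0-b^\lambda\|_M^2\le16\,\zeta^TM^{-1}\zeta .$$
By fact (b) with $W=M^{-1/2}$, the right-hand side has expectation at most $P\lambda_*/P_0$. By Markov's inequality, it is at most $s\lambda$, except with probability $P/P_0$. This proves (16).

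There are at most $2+\log_2n$ passes. So the total number of batches is $P$, and the total failure probability is $P/P_0\le0.1$. After the last pass, put $\hat f=f_{b^0}$. As $f_\gamma$ is the projection of $f^0_{\rm add}$ on the span of the basis functions,
$$\|\hat f-f^0_{\rm add}\|^2\le7s\lambda_*+\Delta\le P_0^5K/n .$$
Finally, $\Gamma\le C(L,\rho)\,s\,n^{1/L}$. Taking $L$ to be a sufficiently large constant, depending on $\epsilon$, gives $P_0^5\le C(\epsilon,\rho)(Hs\log p)^Cn^\epsilon$. $\square$
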